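\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HL}{\nabla^2_{xx}L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Counting Newton steps in a smoothed sharp augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothed sharp augmented Lagrangian method of Romero, Fern\'andez and Torres keeps its penalty parameter bounded, but divides it by a smoothing parameter that tends to zero. We ask how many Newton steps the resulting subproblems require. Near a noncritical multiplier, and without any constraint qualification, we show that three steps per multiplier update give quadratic convergence when the smoothing parameter is proportional to the KKT residual. We then determine what can be achieved with fewer steps. Over all rules that produce nonincreasing smoothing parameters, the best order of convergence that can be guaranteed is exactly $3/2$ with one Newton step, $7/4$ with two, and $2$ with three or more. The original rule, which ties the smoothing parameter to the infeasibility, needs all three steps: with two, its order can drop to the golden ratio, and with one, a nondegenerate minimizer can repel the iterates.
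\end{abstract}

\section{Introduction}
Consider the equality constrained problem
\begin{equation}\label{eq:nlp}
\begin{array}{cl}
\textrm{minimize} & f(x)\\[1mm]
\textrm{subject to} & h(x)=0,
\end{array}
\end{equation}
with smooth $f:\R^n\to\R$ and $h:\R^n\to\R^m$. Its Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and its stationary points and multipliers are the zeros of the KKT residual
\[
\sigma(x,\lambda)=\sqrt{\|\nabla_xL(x,\lambda)\|^2+\|h(x)\|^2}.
\]

The classical method of multipliers \cite{hestenes,powell} adds a multiple of $\|h(x)\|^2$ to $L$, while the sharp augmented Lagrangian adds $r\|h(x)\|$. Romero, Fern\'andez and Torres \cite{rft} connect the two through the smoothing function
\[
\tilde L_{\lambda,r}(x,t)=L(x,\lambda)+\frac{r}{2t}\|h(x)\|^2+\frac r2\,t,\qquad t>0 .
\]
Their Algorithm 2 chooses a barrier parameter $s_k>0$ and sets $t_{k+1}=(\|h(x^k)\|^2+s_k^2)^{1/2}$. It then finds an approximate stationary point $x^{k+1}$ of $\tilde L_{\lambda^k,r_k}(\cdot,t_{k+1})$ and applies the first-order update $\lambda^{k+1}=\lambda^k+r_kh(x^{k+1})/t_{k+1}$. For $s_k=O(\|h(x^k)\|)$ and tolerances $o(\|h(x^k)\|)$, they prove that $\{r_k\}$ is bounded when the iterates converge to a point satisfying LICQ and the second-order sufficient condition.

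A bound on $r_k$ does not by itself make the subproblems easy, because the inner solver sees the \emph{effective penalty} $\rho_k=r_k/t_{k+1}$, which tends to infinity. Nevertheless, the reported inner iteration counts are low. On the 31 test problems that the algorithm solves in \cite{rft}, it spends 570 inner iterations on 192 subproblems. This suggests two questions. How many Newton steps does a subproblem need? And if only $N$ steps are allowed per multiplier update, how fast can the method be made by choosing $s_k$ well?

We answer both questions locally, assuming only that the multiplier is noncritical. Writing $\sigma_k=\sigma(x^k,\lambda^k)$, the results are as follows.
\begin{center}
\begin{tabular}{c|c|c|l}
$N$ & Best order & Attained with $s_k$ of order & Under the rule $s_k=O(\|h(x^k)\|)$\\ \hline
$1$ & $3/2$ & $\sigma_k^{1/2}$ & the solution can repel the iterates\\
$2$ & $7/4$ & $\sigma_k^{3/4}$ & the order can be exactly $(1+\sqrt5)/2$\\
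$3$ & $2$ & $\sigma_k$ & order $2$, as in Corollary \ref{cor:original}
\end{tabular}
\end{center}
Further steps do not raise the order above $2$. Optimality holds among all rules with nonincreasing $t_k$, even rules that know the solution.

Limiting the number of Newton steps between multiplier updates is the idea of the diagonalized methods of Tapia \cite{tapia} and Byrd \cite{byrd}. They obtain quadratic convergence under LICQ from higher-order multiplier formulas. For a growing penalty, Gould \cite{gould} and Dussault \cite{dussault95,dussault98} show that a modified or extrapolated first step leads to two-step superlinear convergence, again under LICQ. Without constraint qualifications, local convergence of the method of multipliers was proved under second-order sufficiency in \cite{fs} and under noncriticality in \cite{iks}. Those two results take the approximate solution of each subproblem as given. Recent work treats the global convergence of other smoothings of the sharp Lagrangian \cite{bfhmp}, and a single linearized step with a fixed penalty \cite{ldww}.

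Primal--dual methods take the new multiplier from the linear system. Stabilized SQP \cite{wright,is} converges quadratically in this way with one system per iteration, and its relation to Newton's method for the augmented Lagrangian is used in \cite{isu}. We borrow that reformulation in Lemma \ref{lem:step}. The order $3/2$, with a penalty of order $\sigma_k^{-1/2}$, was obtained under LICQ for a primal--dual method by Griva and Polyak \cite{gp}. Our results concern ordinary Newton steps followed by the ordinary multiplier update. To our knowledge, both the step counts without a constraint qualification and the limits on the order over all smoothing rules are new.

Section \ref{sec:newton} estimates the effect of one, two and three Newton steps on a subproblem. Section \ref{sec:conv} derives the convergence results, and Section \ref{sec:opt} shows that they cannot be improved. Section \ref{sec:concl} contains closing remarks, and the Appendix lists the three problems used for the lower bounds.

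Regarding notation, norms are Euclidean and $J(x)$ is the Jacobian of $h$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, these constants, and those in $O(\cdot)$, depend only on the problem and on fixed parameters. They do not depend on the iterate, on the effective penalty, or on the small numbers $\delta$ and $\epsilon$.

\section{Newton steps on a subproblem}\label{sec:newton}
Fix $\lambda$ and $\rho=r/t$. Up to a constant, $\tilde L_{\lambda,r}(\cdot,t)$ is the function $\Phi(u)=L(u,\lambda)+\frac\rho2\|h(u)\|^2$. Starting from $u^0=x$, we consider the iteration
\begin{equation}\label{eq:newton}
\mu^j=\lambda+\rho h(u^j),\qquad
\bigl(H_j+\rho J(u^j)^TJ(u^j)\bigr)d^j=-\nabla_xL(u^j,\mu^j),\qquad u^{j+1}=u^j+d^j .
\end{equation}
The right-hand side of the linear system is $-\nabla\Phi(u^j)$. We call the step \emph{pure} if $H_j=\HL(u^j,\mu^j)$, in which case the matrix is $\nabla^2\Phi(u^j)$. All steps with $j\ge1$ will be pure. If the iteration stops at $u^j$, the updated multiplier is $\mu^j$.

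Let $\sigma(\bar x,\bar\lambda)=0$, and put $\bar J=J(\bar x)$ and $\bar H=\HL(\bar x,\bar\lambda)$. We call a symmetric matrix $H$ \emph{regular} if no $\xi\ne0$ satisfies both $\bar J\xi=0$ and $H\xi\in\range\bar J^T$. Throughout, we assume the following.
\begin{enumerate}[label=(\textit{H\arabic*}),leftmargin=*]
\item The second derivatives of $f$ and $h$ exist and are Lipschitz continuous near $\bar x$.
\item The matrix $\bar H$ is regular, that is, $\bar\lambda$ is a noncritical multiplier.
\end{enumerate}
The second-order sufficient condition implies (\textit{H2}). The rank of $\bar J$ is arbitrary.

Let $P_1$ and $P_2$ be the orthogonal projections onto $R=\range\bar J$ and $R^\perp$. The multipliers at $\bar x$ form the set $\Lambda=\bar\lambda+R^\perp$. We denote by $\hat\lambda$ the projection of $\lambda$ onto $\Lambda$, so that $\lambda-\hat\lambda\in R$. Since $\bar J^T$ is injective on $R$, a matrix $H$ is regular exactly when the operator
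\[
K(H):(\xi,w)\mapsto(H\xi+\bar J^Tw,\ \bar J\xi)
\]
is invertible on $\R^n\times R$.

Regularity is an open condition, so we can fix $r_*>0$ such that $\HL(\bar x,\mu)$ is regular whenever $\|\mu-\bar\lambda\|\le r_*$. We also fix a compact set $\mathcal H$ of regular matrices that contains a neighborhood of all these Hessians.

The following error bound is known (see \cite{is}). We include the proof because its expansion is used later.

\begin{lemma}\label{lem:eb}
Near $(\bar x,\bar\lambda)$ we have $\sigma(x,\lambda)\asymp\|x-\bar x\|+\dist(\lambda,\Lambda)$.
\end{lemma}
\begin{proof}
The residual is locally Lipschitz and vanishes at $(\bar x,\hat\lambda)$, which gives one inequality. Since $\nabla_xL(\bar x,\lambda)=\bar J^T(\lambda-\hat\lambda)$, we have
\begin{equation}\label{eq:expansion}
\bigl(\nabla_xL(x,\lambda),P_1h(x)\bigr)=K(\bar H)(x-\bar x,\lambda-\hat\lambda)+o(\|x-\bar x\|)
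\end{equation}
as $(x,\lambda)\to(\bar x,\bar\lambda)$. The invertibility of $K(\bar H)$ gives the other.
\end{proof}

Next we estimate a single step. The dependent part $P_2h$ of the constraints vanishes to second order at $\bar x$, so it can be treated as a perturbation while $\rho\|u-\bar x\|^2$ is small.

\begin{lemma}\label{lem:step}
There is $\delta>0$ with the following property. Let $\|\lambda-\bar\lambda\|\le1$, $H\in\mathcal H$ and $e=\|u-\bar x\|$, with $1/\rho\le\delta$ and $\rho e^2\le\delta$. Put
\[
\chi=\|H-\HL(u,\hat\lambda)\|,\qquad \phi=\|\lambda-\hat\lambda\|/\rho .
\]
Then the step $d$ of \eqref{eq:newton} from $u$ with the matrix $H$ is well defined, and $\|d\|\lesssim e+\phi$. The new pair $u^+=u+d$, $\mu^+=\lambda+\rho h(u^+)$ satisfies
\begin{equation}\label{eq:step}
\|u^+-\bar x\|\lesssim(\chi+e+\rho e^2)\,e+\phi,\qquad
\|\mu^+-\hat\lambda\|\lesssim\chi e+\rho e^2+\phi .
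\end{equation}
\end{lemma}
\begin{proof}
Note that $e\le\delta$, $\phi\le\delta$ and $\rho\phi^2\le\phi$. Write $J=J(u)$ and $J_i=P_iJ$, so that $\|J_1-\bar J\|+\|J_2\|\lesssim e$. The operator
\[
\mathcal M(\xi,w_1)=\bigl((H+\rho J_2^TJ_2)\xi+J_1^Tw_1,\ J_1\xi-w_1/\rho\bigr)
\]
on $\R^n\times R$ differs from $K(H)$ by $O(\rho e^2+e+1/\rho)$. As $\mathcal H$ is compact, $\mathcal M$ has a uniformly bounded inverse for small $\delta$. Its Schur complement $H+\rho J^TJ$ is therefore invertible.

Put $\nu=\lambda+\rho(h(u)+Jd)$. The linear system in \eqref{eq:newton} then reads $Hd+\nabla_xL(u,\nu)=0$. In terms of $\xi=u^+-\bar x$ and $w=\nu-\hat\lambda$, these two equations become
\[
H\xi+J^Tw=a,\qquad J\xi-w/\rho=b-(\lambda-\hat\lambda)/\rho,
\]
where $a=H(u-\bar x)-\nabla_xL(u,\hat\lambda)$ and $b=J(u)(u-\bar x)-h(u)$. Taylor's formula gives $\|a\|\lesssim\chi e+e^2$ and $\|b\|\lesssim e^2$. Applying $P_2$ to the second equation yields $P_2w=\rho(J_2\xi-P_2b)$, and hence
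\[
\mathcal M(\xi,P_1w)=\bigl(a+\rho J_2^Tb,\ P_1b-(\lambda-\hat\lambda)/\rho\bigr).
\]
Thus $\|\xi\|+\|P_1w\|\lesssim(\chi+e+\rho e^2)e+\phi$. Since $\chi$ is bounded, it follows that $\|\xi\|+\|d\|\lesssim e+\phi$. Finally,
\[
\|P_2w\|+\|\mu^+-\nu\|\lesssim\rho\bigl(e\|\xi\|+e^2+\|d\|^2\bigr)\lesssim\rho(e+\phi)^2\lesssim\rho e^2+\phi .
\]
Adding the bound on $P_1w$ gives the second inequality in \eqref{eq:step}.
\end{proof}

The first step needs some care, because $\mu^0$ need not be close to $\bar\lambda$. Fix any $M$ that is a Lipschitz constant of $\mu\mapsto\HL(x,\mu)$ for all $x$ near $\bar x$. We say that the first step is \emph{admissible} if
\[
H_0\in\mathcal H\qquad\text{and}\qquad\|H_0-\HL(x,\lambda)\|\le M\rho\,\sigma(x,\lambda).
\]
Near $(\bar x,\bar\lambda)$, the pure step is admissible whenever $\rho\|h(x)\|\le r_*$, and the choice $H_0=\HL(x,\lambda)$ is always admissible. Some restriction is unavoidable: in Problem A of the Appendix, $\nabla^2\Phi(x)$ is singular when $\mu^0=-1$.

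\begin{theorem}\label{thm:master}
There is $\delta>0$ with the following property. Put $\sigma=\sigma(x,\lambda)$, and suppose that $\|x-\bar x\|+\|\lambda-\bar\lambda\|\le\delta$, $1/\rho\le\delta$ and $\rho\sigma^2\le\delta$. If the first step is admissible, then $u^1,u^2,u^3$ are well defined, and
\begin{align}
\sigma(u^1,\mu^1)&\lesssim\sigma/\rho+\rho\sigma^2,\label{eq:one}\\
\sigma(u^2,\mu^2)&\lesssim\sigma/\rho+\rho^3\sigma^4,\label{eq:two}\\
\sigma(u^3,\mu^3)&\lesssim\sigma/\rho+\rho^3\sigma^6,\label{eq:three}\\
\|\nabla\Phi(u^3)\|&\lesssim\sigma^2/\rho+\rho^3\sigma^6.\label{eq:grad}
\end{align}
Moreover, for $j=1,2,3$,
\begin{equation}\label{eq:drift}
\|u^j-\bar x\|\lesssim\sigma,\qquad\|\mu^j-\lambda\|\lesssim\sigma+\rho\sigma^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $e_j=\|u^j-\bar x\|$, $g_j=\|\mu^j-\hat\lambda\|$ and $\chi_j=\|H_j-\HL(u^j,\hat\lambda)\|$. By Lemma \ref{lem:eb}, $e_0+\|\lambda-\hat\lambda\|\lesssim\sigma$, so we may use \eqref{eq:step} with $\phi=\sigma/\rho$. Put $\omega=\rho\sigma^2$ and $\zeta=\min\{\sigma,\omega\}$. Since $\sigma,\omega\le1\le\rho$, we have
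\[
\sigma^2\le\zeta,\qquad\omega\sigma\le\zeta,\qquad\omega\zeta\le\rho\zeta^2\le\omega,\qquad\rho\phi^2\le\phi .
\]

Admissibility gives $\chi_0\lesssim\min\{1,\rho\sigma\}$, and so $\chi_0e_0\lesssim\zeta$. By Lemma \ref{lem:step},
\[
e_1\lesssim\zeta+\phi,\qquad g_1\lesssim\omega+\phi .
\]
In particular $e_1\lesssim\sigma$, $\rho e_1^2\lesssim\omega$, and $(u^1,\mu^1)$ is close to $(\bar x,\bar\lambda)$. For small $\delta$ we thus have $H_1\in\mathcal H$, and the lemma applies again, with $\chi_1\lesssim g_1$. It gives
\[
e_2\lesssim\omega\zeta+\phi,\qquad g_2\lesssim\omega\zeta+\rho\zeta^2+\phi\lesssim\rho\zeta^2+\phi .
\]
For the same reasons it applies a third time, with $\chi_2+e_2+\rho e_2^2\lesssim\omega+\phi$. Therefore
\[
e_3\lesssim\omega^2\zeta+\phi,\qquad g_3\lesssim\omega^2\zeta+\rho\zeta^2\omega^2+\phi\lesssim\omega^3+\phi .
\]
Since $\sigma(u^j,\mu^j)\lesssim e_j+g_j$ and $\rho\zeta^2\le\rho^3\sigma^4$, we obtain \eqref{eq:one}--\eqref{eq:three} and \eqref{eq:drift}.

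Near $\bar x$, the Hessian of $\Phi$ is Lipschitz with constant $O(\rho)$. The third step is pure, so
\[
\|\nabla\Phi(u^3)\|\lesssim\rho\|d^2\|^2\lesssim\rho(\omega\zeta+\phi)^2\lesssim\omega^3+\sigma^2/\rho .\qedhere
\]
\end{proof}

Inner solvers usually include a line search. The next result shows that it accepts these steps at a minimizer. Its hypothesis on $\mathcal H$ can be met exactly when the second-order sufficient condition holds.

\begin{proposition}\label{prop:armijo}
Suppose that every matrix in $\mathcal H$ is positive definite on $\ker\bar J$. Fix $r>0$ and $\alpha\in(0,1/2)$. In Theorem \ref{thm:master}, assume also that $\rho\|h(x)\|\le r$ and that $H_0-\HL(x,\mu^0)$ is positive semidefinite. If $\delta$ is small enough, then for $j=0,1,2$,
\[
\Phi(u^{j+1})-\Phi(u^j)\le\alpha\langle\nabla\Phi(u^j),d^j\rangle\le0 .
\]
\end{proposition}
\begin{proof}
By Finsler's lemma and compactness, there is $\bar\rho$ such that $H+\bar\rho J(u)^TJ(u)$ is uniformly positive definite for $H\in\mathcal H$ and $u$ near $\bar x$. Drop the index $j$. For $\rho\ge2\bar\rho$,
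\[
Q:=-\langle\nabla\Phi(u),d\rangle=\langle Hd,d\rangle+\rho\|Jd\|^2\gtrsim\|d\|^2+\rho\|Jd\|^2 .
\]
Since $\mu$ is bounded, Taylor's formula gives
\begin{align*}
\Phi(u+d)-\Phi(u)&=L(u+d,\mu)-L(u,\mu)+\tfrac\rho2\|h(u+d)-h(u)\|^2\\
&\le-\tfrac12Q+O\bigl(\|d\|^3+\rho\|Jd\|\|d\|^2+\rho\|d\|^4\bigr).
\end{align*}
By \eqref{eq:drift}, $\sqrt\rho\,\|d\|\lesssim\sqrt\rho\,\sigma\le\sqrt\delta$. The remainder is therefore $O(\sqrt\delta\,Q)$.
\end{proof}

\section{Convergence of the method}\label{sec:conv}
We now restate Algorithm 2 of \cite{rft}, with \eqref{eq:newton} as the inner solver and the KKT residual in the stopping test. The safeguarding box $\Omega$ is assumed to contain $\bar\lambda$ in its interior, so the projection is inactive near the solution.

\begin{algorithm}[Smoothed sharp Lagrangian with Newton steps]\label{alg}\leavevmode
\begin{description}
\item[Step 0:] \textit{Initialization.} Take $\tau\in(0,1)$, $\gamma>1$, $r_0>0$, $x^0\in\R^n$ and $\lambda^0\in\Omega$. Let $k=0$.
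\item[Step 1:] \textit{Choosing the smoothing parameter.} If $\sigma_k=0$, STOP. Otherwise select $s_k>0$ and put
\[
t_{k+1}=\sqrt{\|h(x^k)\|^2+s_k^2},\qquad\rho_k=r_k/t_{k+1}.
\]
\item[Step 2:] \textit{Taking Newton steps.} Perform $j\ge1$ steps of \eqref{eq:newton} with $(x,\lambda,\rho)=(x^k,\lambda^k,\rho_k)$, and put $x^{k+1}=u^j$.
\item[Step 3:] \textit{Updating the multiplier.} Let $\lambda^{k+1}$ be the projection of $\lambda^k+\rho_kh(x^{k+1})$ onto $\Omega$.
\item[Step 4:] \textit{Updating the penalty.} Put $r_{k+1}=r_k$ if $\|h(x^{k+1})\|\le\tau\|h(x^k)\|$, and $r_{k+1}=\gamma r_k$ if not. Increase $k$ and return to Step 1.
\end{description}
\end{algorithm}

Whatever the choice of $s_k$, we have
\begin{equation}\label{eq:cap}
\rho_k\|h(x^k)\|\le r_k .
\end{equation}
In particular, the pure first step is admissible near the solution if $r_k\le r_*$.

\subsection{Fixing the tolerance}
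As in \cite{rft}, we first end Step 2 by a stationarity test. We stop at the first $j\ge1$ with $\|\nabla\Phi(u^j)\|\le\varepsilon_k$, where $\varepsilon_k=t_{k+1}^{5/2}$. All first steps are assumed to be admissible.

\begin{theorem}\label{thm:three}
Suppose that $\sigma_k/\kappa\le t_{k+1}\le\kappa\sigma_k$ for a constant $\kappa$, as is the case for $s_k=\sigma_k$. If $(x^0,\lambda^0)$ is close enough to $(\bar x,\bar\lambda)$, then:
\begin{enumerate}[label=(\alph*)]
\item every subproblem is solved in at most three Newton steps;
\item $\sigma_{k+1}\lesssim\sigma_k^2$, and $(x^k,\lambda^k)$ converges to a point of $\{\bar x\}\times\Lambda$;
\item a residual below a small $tol>0$ is reached after at most $3\log_2\log(1/tol)+O(1)$ Newton steps in total.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta=\gamma^{-6}/2$. We show by induction that $\sigma_k\le\theta^k\sigma_0$ and that the iterates stay in the neighborhood of Theorem \ref{thm:master}.

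Since $r_0\le r_k\le\gamma^kr_0$, the induction hypothesis gives
\[
1/\rho_k\lesssim\sigma_k,\qquad\rho_k\sigma_k^2\lesssim2^{-k}\sigma_0,\qquad r_k^6\sigma_k\lesssim\sigma_0 .
\]
So Theorem \ref{thm:master} applies when $\sigma_0$ is small. By \eqref{eq:grad},
\[
\|\nabla\Phi(u^3)\|\lesssim r_k^3\sigma_k^3\lesssim\sqrt{\sigma_0}\,\varepsilon_k ,
\]
and Step 2 ends with $j\le3$. For any such $j$, \eqref{eq:drift} gives
\[
\|h(x^{k+1})\|=\|\mu^j-\lambda^k\|/\rho_k\lesssim\sigma_k/\rho_k+\sigma_k^2\lesssim\sigma_k^2 .
\]
It also gives $\|x^{k+1}-\bar x\|+\|\mu^j-\lambda^k\|\lesssim2^{-k}\sigma_0$. These bounds have sum $O(\sigma_0)$, so the new pair stays in the neighborhood and $\lambda^{k+1}=\mu^j$. Hence
\[
\sigma_{k+1}\le\varepsilon_k+\|h(x^{k+1})\|\lesssim\sigma_k^2 ,
\]
which closes the induction. The same summable bounds show that $\{\lambda^k\}$ converges. This proves (a) and (b), and (c) follows from them.
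\end{proof}

The proof allows $r_k$ to grow at every iteration. The lower bound on $t_{k+1}$ guards against an iterate that happens to be much closer to feasibility than to optimality. Under one more hypothesis this cannot occur, and the rule of \cite{rft} can be used as it stands.

\begin{corollary}\label{cor:original}
Suppose that $\bar H$ is invertible and that $s_k\le S\|h(x^k)\|$ for a constant $S$. For every sufficiently small $\eta>0$, the conclusions of Theorem \ref{thm:three} hold from all starting pairs close enough to $(\bar x,\bar\lambda)$ that satisfy
\begin{equation}\label{eq:cone}
\|\nabla_xL(x,\lambda)\|\le\eta\|h(x)\| .
\end{equation}
Moreover, all iterates satisfy \eqref{eq:cone}, $r_k=r_0$ for all $k$, and $\sigma_{k+1}\asymp\sigma_k^2$.
\end{corollary}
\begin{proof}
The first component of \eqref{eq:expansion} gives
\[
\|h(x)\|\lesssim\|x-\bar x\|\lesssim\|\nabla_xL(x,\lambda)\|+\dist(\lambda,\Lambda).
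\]
Suppose that $(x^k,\lambda^k)$ satisfies \eqref{eq:cone} with $\eta$ small, and that $r_k=r_0$. Then
\[
t_{k+1}\asymp\|h(x^k)\|\asymp\sigma_k\asymp\dist(\lambda^k,\Lambda),
\]
so the induction step of the previous proof applies. It gives $\dist(\lambda^{k+1},\Lambda)\lesssim\sigma_{k+1}\lesssim\sigma_k^2$, whence $\|\lambda^{k+1}-\lambda^k\|\gtrsim\sigma_k$. Thus $\|h(x^{k+1})\|\asymp\sigma_k^2$. For small $\sigma_k$, this quantity is below $\tau\|h(x^k)\|$ and above $\varepsilon_k/\eta$. Therefore $r_{k+1}=r_0$, and \eqref{eq:cone} holds at the next iterate.
\end{proof}

\subsection{Fixing the number of Newton steps}
By the \emph{$N$-step method} we mean Algorithm \ref{alg} with exactly $N$ pure steps in Step 2, and with $r_k=r$ constant in place of Step 4. Each of the bounds \eqref{eq:one}--\eqref{eq:three} has a term that decreases with $\rho$, coming from the multiplier update, and a term that increases with $\rho$, coming from the curvature of the constraints. Balancing them, subject to $\rho\sigma\lesssim1$, leads to the exponents
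\[
q_1=\tfrac32,\qquad q_2=\tfrac74,\qquad q_3=2 .
\]

\begin{theorem}\label{thm:orders}
Let $N\in\{1,2,3\}$, $r>0$ and $s_k=S\sigma_k^{q_N-1}$, where $S>0$, and $S\ge r/r_*$ if $N=3$. From every starting pair close enough to $(\bar x,\bar\lambda)$, the $N$-step method is well defined and converges to a point of $\{\bar x\}\times\Lambda$. The sequence $\{t_k\}$ is nonincreasing, and
\[
\sigma_{k+1}\lesssim\sigma_k^{q_N}.
\]
\end{theorem}
\begin{proof}
We have $t_{k+1}\asymp\sigma_k^{q_N-1}$ and $\rho_k\asymp\sigma_k^{1-q_N}$. Near the solution, $\rho_k\|h(x^k)\|\le(r/S)\sigma_k^{2-q_N}\le r_*$, so the pure first step is admissible. Also $\rho_k\sigma_k^2\lesssim\sigma_k$, and Theorem \ref{thm:master} applies.

The first term in \eqref{eq:one}--\eqref{eq:three} is of order $\sigma_k^{q_N}$. The second is of order $\sigma_k^{3/2}$, $\sigma_k^{7/4}$ and $\sigma_k^3$ for $N=1,2,3$, respectively. Hence $\sigma_{k+1}\lesssim\sigma_k^{q_N}$. For small $\sigma_0$ this implies $\sigma_{k+1}\le\sigma_k/2$ and $t_{k+2}\le t_{k+1}$. By \eqref{eq:drift}, $\|x^{k+1}-\bar x\|+\|\lambda^{k+1}-\lambda^k\|\lesssim2^{-k}\sigma_0$, so the iterates remain in the neighborhood and converge.
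\end{proof}

The resulting bounds on the total number of Newton steps are about $1.71$, $2.48$ and $3$ times $\log_2\log(1/tol)$. The one-step method therefore has the best guarantee of the three.

\begin{remark}
When $\rho\asymp1/\sigma$, one of the three steps is spent correcting the effect of the inaccurate multiplier $\mu^0$ in the first Hessian. With $H_0=\HL(x,\lambda)$ we have $\chi_0\lesssim\sigma$. Then \eqref{eq:step} gives $e_1\lesssim\sigma^2$ and $g_1\lesssim\sigma$, and next $e_2+g_2\lesssim\sigma^2$. This modification of the first step thus gives order $2$ in two steps. The next section shows that two pure steps cannot.
\end{remark}

\section{Optimality of the orders}\label{sec:opt}
A \emph{smoothing rule} is any procedure for choosing $s_k$ that makes $\{t_k\}$ nonincreasing. It may use any information about the problem and the iterates. We say that it \emph{has order} $q>1$ for the $N$-step method on a problem if there is $C$ such that $\sigma_{k+1}\le C\sigma_k^q$ for all $k$, from all starting pairs near the solution.

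A rule could accept a poor iteration in order to prepare a very good one, so lower bounds for a single iteration do not suffice. Instead, we find a product of powers of the errors whose decrease is limited independently of $\rho_k$.

We use Problems A, B and C of the Appendix. Each has one constraint, the solution $(\bar x,\bar\lambda)=(0,0)$, a nonzero $\bar J$ and a positive definite $\bar H$. For $x$ near $0$ and any $\lambda$,
\begin{equation}\label{eq:sigma}
\sigma(x,\lambda)\asymp\|x\|+|\lambda| .
\end{equation}
This is Lemma \ref{lem:eb} when $\lambda$ is small, and follows from $\bar J\ne0$ otherwise. We take $r=1/4$, so that $\rho_k|h(x^k)|\le1/4$ by \eqref{eq:cap}. Any other $r$ is covered by multiplying $f$ and $\lambda$ by $4r$. The runs considered stay near the solution, so Step 3 involves no projection. Two of the results concern runs satisfying
\begin{equation}\label{eq:fast}
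\delta\ge t_1\ge t_2\ge\cdots,\qquad\sigma_{k+1}\le\delta\sigma_k\quad\text{for all }k .
\end{equation}

\subsection{Taking one step}
In Problem A, $x=(y,z)$, $f(x)=\frac12\|x\|^2$ and $h(x)=y+\frac12\|x\|^2$. Write $h=h(x)$, $v=\nabla h(x)=(1+y,z)$ and $\mu=\lambda+\rho h$. Let $d$ be the pure step from $x$, and put $\nu=\mu+\rho\langle v,d\rangle$. The Newton equation and the multiplier update give
\begin{equation}\label{eq:A1}
(1+\mu)d=-x-\nu v,\qquad x^+=\frac{\mu x-\nu v}{1+\mu},\qquad\lambda^+=\nu+\frac\rho2\|d\|^2 .
\end{equation}
Take the inner product of the first equation with $\rho v$, and use $\langle v,x\rangle=h+\frac12\|x\|^2$ and $\|v\|^2=1+2h$. Together with the second components in \eqref{eq:A1}, this yields
\begin{equation}\label{eq:A2}
\nu=\frac{\lambda+\mu^2-\frac\rho2\|x\|^2}{1+\mu+\rho(1+2h)},\qquad
z^+=\frac{\mu-\nu}{1+\mu}\,z,\qquad z^+-z=-\frac{1+\nu}{1+\mu}\,z .
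\end{equation}
Suppose that $\|x\|$, $|\lambda|$ and $1/\rho$ are $O(\delta)$, with $\delta$ small. Then $|\mu|\le1/2$, both $\nu$ and $x^+$ are $O(\delta)$, and $\|d\|\ge|z|/2$.

We first show that the rule $s_k=O(\|h(x^k)\|)$ fails with a single step.

\begin{proposition}\label{prop:repel}
For every $\kappa>1$ there is $\delta>0$ such that no infinite run of the one-step method on Problem A, with $z_0\ne0$ and $t_{k+1}\le\kappa|h(x^k)|$, remains in the set $\|x\|+|\lambda|\le\delta$.
\end{proposition}
\begin{proof}
Suppose that such a run exists, and write $h_k=h(x^k)$. Then $\rho_k|h_k|\ge1/(4\kappa)$, so $1/\rho_k=O(\delta)$, and $|\mu-\nu|\ge1/(8\kappa)$ for small $\delta$. By \eqref{eq:A2}, $|z_{k+1}|\ge|z_k|/(16\kappa)$. On the other hand,
\[
|h_{k+1}|=\frac{|\lambda^{k+1}-\lambda^k|}{\rho_k}\le8\kappa\delta|h_k|,\qquad
z_k^2\le4\|d\|^2=\frac{8(\lambda^{k+1}-\nu)}{\rho_k}\lesssim|h_k| .
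\]
Hence $(16\kappa)^{-2k}z_0^2\lesssim(8\kappa\delta)^k$ for all $k$. This is impossible if $8\kappa\delta<(16\kappa)^{-2}$.
\end{proof}

Larger smoothing parameters restore convergence, but only up to the order $3/2$.

\begin{proposition}\label{prop:lb1}
Let $\delta>0$ be small enough. Consider a run of the one-step method on Problem A with $z_0\ne0$, $h(x^0)\ge0$ and $\|x^0\|\le\lambda^0\le\delta$. If it satisfies \eqref{eq:fast}, then $\sigma_k\ge\exp(-c(3/2)^k)$ for all $k$, with $c$ depending on the run.
\end{proposition}
\begin{proof}
We first show by induction that $0<\lambda^k\le\delta$ and $\|x^k\|\lesssim\lambda^k$. Drop the index $k$, and put
\[
p=\frac{\lambda+\mu^2}{1+\mu+\rho(1+2h)}\asymp\frac{\lambda+\mu^2}{\rho}.
\]
Then $0<p\lesssim\delta$, and $|\nu-p|\le\|x\|^2$ by \eqref{eq:A2}. The first equation in \eqref{eq:A1} gives $\|x\|\lesssim\|d\|+p+\|x\|^2$. Hence $\|x\|\lesssim\|d\|+p$ and $\|x\|^2\lesssim\delta(\rho\|d\|^2+p)$. The last equation in \eqref{eq:A1} now shows that
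\begin{equation}\label{eq:A3}
\lambda^+\asymp\rho\|d\|^2+\frac{\lambda+\mu^2}{\rho},\qquad|\nu|\lesssim\lambda^+ .
\end{equation}
Since $2|\mu|\|d\|\le\rho\|d\|^2+\mu^2/\rho$, we also get
\[
\|x^+\|\lesssim|\mu|\|d\|+p+|\nu|\lesssim\lambda^+ .
\]
For small $\delta$, the constants in these estimates are absolute. By \eqref{eq:sigma}, $\sigma_k\asymp\lambda^k$ and $\sigma_{k+1}\asymp\lambda^{k+1}$. Thus \eqref{eq:fast} gives $\lambda^{k+1}\le\lambda^k/3$, and the induction is complete.

Next we rule out cancellation in $\mu-\nu$. For $k\ge1$, the monotonicity of $\rho_k$ gives
\[
\rho_k|h(x^k)|\ge\rho_{k-1}|h(x^k)|=\lambda^{k-1}-\lambda^k\ge2\lambda^k .
\]
Hence $|\mu|\ge\max\{\lambda,\rho|h|/2\}$. This also holds for $k=0$, because $h(x^0)\ge0$. Consequently $|\nu|\le p+\|x\|^2\lesssim\delta|\mu|$, so $|\mu-\nu|\ge|\mu|/2>0$, and $z_k\ne0$ for all $k$. From \eqref{eq:A2}, \eqref{eq:A3} and $h^+=(\lambda^+-\lambda)/\rho$ we obtain
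\[
|z^+|\gtrsim\rho|h||z|,\qquad\lambda^+\gtrsim\rho z^2,\qquad\lambda^+\gtrsim\lambda/\rho,\qquad|h^+|\gtrsim\lambda/\rho .
\]

Define $W=|z|^{12}\,\lambda^{10}\,|h|^8$, where the exponents are powers. Then $W_k>0$ for $k\ge1$, and
\[
W^+\gtrsim(\rho|h||z|)^{12}(\rho z^2)^3(\lambda/\rho)^7(\lambda/\rho)^8=|z|^{18}\,\lambda^{15}\,|h|^{12}=W^{3/2}.
\]
The powers of $\rho$ have cancelled. Iterating this inequality gives $\log(1/W_k)\le c'(3/2)^k$ for some $c'$. Since $W_k\lesssim\sigma_k^{30}$, the result follows.
\end{proof}

\subsection{Taking two steps}
In Problem B, $h(x)=y+\frac12z^2$ and $f(x)=\frac12z^2+yz+h(x)^2$. Put $\varrho=\rho+2$ and $\theta=\lambda+\varrho h(x)$, so that $\nabla\Phi(x)=(z+\theta,\ z+y+\theta z)$. For a pure step $(d_y,d)$, let $\nu=\theta+\varrho(d_y+zd)$. The Newton equations are
\[
z+d+\nu=0,\qquad y+d_y+z+(1+\theta)d+\nu z=0 .
\]
The definition of $\nu$ gives $y+d_y=(\nu-\lambda)/\varrho-\frac12z^2-zd$, and the new value of $\theta$ is $\nu+\frac\varrho2d^2$. We can therefore eliminate $\nu$ and $y+d_y$.

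Let $z^{(j)}$ be the second component of $u^j$, and put $d_j=z^{(j+1)}-z^{(j)}$ and $b_j=\partial_y\Phi(u^j)$. With $G(z)=(1-1/\varrho)z-\frac32z^2-\lambda/\varrho$, the elimination gives
\begin{equation}\label{eq:B}
d_j=-\frac{G(z^{(j)})}{G'(z^{(j)})+b_j},\qquad b_{j+1}=\frac\varrho2d_j^2,\qquad G(z^{(j+1)})=-\Bigl(b_j+\frac32d_j\Bigr)d_j .
\end{equation}
The last identity follows from the first because $G$ is quadratic.

\begin{lemma}\label{lem:B}
Let $\epsilon>0$ be small enough. Put $a=|h(x)|>0$, and suppose that
\begin{equation}\label{eq:Bhyp}
a/2\le|z|\le2a,\qquad\rho a\le1/4,\qquad1/\rho\le\epsilon,\qquad|\lambda|\le\epsilon\rho a .
\end{equation}
Denote the values after two pure steps and a multiplier update by a superscript $+$. Then:
\begin{enumerate}[label=(\alph*)]
\item $b_1\asymp\rho a^2$ and $b_2\asymp\rho^3a^4$;
\item if $\lambda>0$, then $\sigma(x^+,\lambda^+)\asymp\lambda^+\asymp\rho^3a^4+\lambda/\rho$;
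\item if in addition $\lambda^+\le\epsilon\lambda$, then $a^+\asymp\lambda/\rho$ and $a^+/2\le|z^+|\le2a^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:Bhyp}, $a\le\epsilon$, $G(z)=(1+O(\epsilon))z$, and
\[
b_0=z+\lambda+\varrho h(x)=(1+O(\epsilon))\rho h(x).
\]
So the first denominator in \eqref{eq:B} lies in $[1/2,3/2]$. This gives $|d_0|\asymp a$ and $b_1\asymp\rho a^2\le a$. The second denominator is $1+O(\epsilon)$, and $|b_0+\frac32d_0|\asymp\rho a$. Hence $|d_1|\asymp\rho a^2$ and $b_2\asymp\rho^3a^4$.

(b) We have $z^+=O(a)$, and \eqref{eq:B} gives $|G(z^+)|\lesssim\rho^2a^4\asymp b_2/\rho$. By the definition of $G$,
\begin{equation}\label{eq:Bz}
z^+=(1+O(\epsilon))\lambda/\rho+O(b_2/\rho).
\end{equation}
Since $b_2=z^++\lambda+\varrho h(x^+)$, it follows that
\[
\lambda^+=\frac\rho\varrho(b_2-z^+)+\frac{2\lambda}\varrho=(1+O(\epsilon))\,b_2+(1+O(\epsilon))\frac\lambda\rho .
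\]
Both terms are positive, which proves the estimate of $\lambda^+$. Moreover, $z^+$ and $h(x^+)=(\lambda^+-\lambda)/\rho$ are $O(\lambda^+)$. So $\|x^+\|\lesssim\lambda^+$, and \eqref{eq:sigma} applies.

(c) Now $b_2\lesssim\epsilon\lambda$. By \eqref{eq:Bz} and the formula for $h(x^+)$, both $z^+$ and $a^+$ equal $(1+O(\epsilon))\lambda/\rho$.
\end{proof}

We fix such an $\epsilon$, and write $a_k=|h(x^k)|$.

\begin{proposition}\label{prop:lb2}
Let $\delta>0$ be small enough. Consider a run of the two-step method on Problem B with $0<z_0=a_0=\lambda^0\le\delta$. If it satisfies \eqref{eq:fast}, then $\sigma_k\ge\exp(-c(7/4)^k)$ for all $k$, with $c$ depending on the run.
\end{proposition}
\begin{proof}
We claim that \eqref{eq:Bhyp} and $\sigma_k\asymp\lambda^k>0$ hold at every iteration. The two middle conditions in \eqref{eq:Bhyp} follow from \eqref{eq:cap} and \eqref{eq:fast}, and the rest is clear for $k=0$.

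Suppose that the claim holds at $k$. By Lemma \ref{lem:B}(b) and \eqref{eq:fast}, $\sigma_{k+1}\asymp\lambda^{k+1}\lesssim\delta\lambda^k$. Part (c) gives the first condition in \eqref{eq:Bhyp} at $k+1$. The last one follows for small $\delta$ from
\[
\rho_{k+1}a_{k+1}\ge\rho_ka_{k+1}=\lambda^k-\lambda^{k+1}.
\]
This proves the claim.

Now define $W=\lambda^{12}a^{16}$, again with powers. By the lemma,
\[
W^+\gtrsim(\rho^3a^4)^7(\lambda/\rho)^5(\lambda/\rho)^{16}=\lambda^{21}a^{28}=W^{7/4}.
\]
Since $0<W_k\lesssim\sigma_k^{28}$, we conclude as in Proposition \ref{prop:lb1}.
\end{proof}

The same lemma describes the rule of \cite{rft} on this problem.

\begin{proposition}\label{prop:golden}
Consider Problem B with pure steps and $s_k\le S|h(x^k)|$, for a constant $S$.
\begin{enumerate}[label=(\alph*)]
\item Let $\delta$ be small enough, and let $0<z_0=a_0\le\delta\lambda^0$ and $\lambda^0\le\delta^2$. Then the two-step method converges, and $\sigma_{k+1}\asymp\sigma_k^\varphi$ with $\varphi=(1+\sqrt5)/2$. The constants here depend on the starting pair.
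\item In the runs of Corollary \ref{cor:original} with $r_0=1/4$ and $\eta\le1/4$, started close enough to the solution, we have $\|\nabla\Phi(u^j)\|\gtrsim|h(x^k)|$ for $j=1,2$. Hence every subproblem takes exactly three Newton steps.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts $\rho_ka_k\asymp1$, so the last three conditions in \eqref{eq:Bhyp} hold near the solution.

(a) Suppose that $a_k/2\le|z_k|\le2a_k$, $0<a_k\le\delta\lambda^k$ and $\lambda^k\le\delta^2$. Lemma \ref{lem:B} gives
\[
\sigma_{k+1}\asymp\lambda^{k+1}\asymp a_k\le\delta\lambda^k,\qquad a_{k+1}\asymp\lambda^ka_k\lesssim\delta^2\lambda^{k+1}.
\]
For small $\delta$ the three conditions are therefore preserved, and $\sigma_k\to0$. Moreover,
\[
\sigma_{k+2}\asymp a_{k+1}\asymp\sigma_k\sigma_{k+1}.
\]
The numbers $\ell_k=\log\sigma_{k+1}-\varphi\log\sigma_k$ thus satisfy $\ell_{k+1}=-\ell_k/\varphi+O(1)$, so they are bounded.

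(b) The corollary applies to pure steps, since any $r_*<1$ is allowed in this problem. We have
\[
\partial_zL(x,\lambda)=h(x)+z\bigl(1-\tfrac12z+\lambda+2h(x)\bigr).
\]
Near the solution, \eqref{eq:cone} therefore implies $a/2\le|z|\le2a$. Lemma \ref{lem:B}(a) gives $\|\nabla\Phi(u^j)\|\ge b_j\asymp a_k$ for $j=1,2$, and this exceeds $\varepsilon_k\asymp a_k^{5/2}$.
\end{proof}

The bound in (b) shows that two steps miss every tolerance of the form $o(\|h(x^k)\|)$, not only the one we chose.

\subsection{Comparing all smoothing rules}
We can now show that Theorem \ref{thm:orders} is optimal, even on problems that satisfy LICQ and the second-order sufficient condition.

\begin{theorem}\label{thm:optimal}
No smoothing rule has order greater than
\begin{enumerate}[label=(\alph*)]
\item $3/2$ for the one-step method on Problem A;
\item $7/4$ for the two-step method on Problem B;
\item $2$ for the $N$-step method on Problem C, whatever $N$ is.
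\end{enumerate}
\end{theorem}
\begin{proof}
(a), (b) Suppose that a rule has order $q>q_N$. Take $\delta$ and the starting pairs from Proposition \ref{prop:lb1} or \ref{prop:lb2}. For these pairs $\lambda^0\asymp\sigma_0$, and $\sigma_0$ can be arbitrarily small. For small $\sigma_0$, the order $q$ gives $\sigma_{k+1}\le\delta\sigma_k$ and $\sigma_k\le\exp(-c''q^k)$ for all $k$, with $c''>0$. This contradicts the corresponding proposition, provided that $t_1\le\delta$.

If $t_1>\delta$, then $\rho_0\le1/(4\delta)$. Since $\bar H$ is positive definite, linearization at the solution shows that each Newton iterate is
\[
u^j=-\lambda^0(\bar H+\rho_0\bar J^T\bar J)^{-1}\bar J^T+O(\sigma_0^2),\qquad j=1,2,
\]
with a constant depending on $\delta$. In both problems $\bar J\bar H^{-1}\bar J^T=1$, so $\lambda^1=\lambda^0/(1+\rho_0)+O(\sigma_0^2)$. For small $\sigma_0$, this contradicts $\sigma_1\le C\sigma_0^q$.

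(c) Here $\Phi$ is quadratic, and the first step solves the subproblem. It gives $\lambda^{k+1}=-x^{k+1}=\lambda^k/(1+\rho_k)$. Take $\lambda^0\ne0$. For $k\ge1$ we have $\sigma_k=|x^k|=|\lambda^k|>0$, and \eqref{eq:cap} gives
\[
\sigma_{k+1}\ge\frac{\sigma_k^2}{\sigma_k+r}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
In the smoothed sharp augmented Lagrangian method, the effective penalty diverges even when the penalty parameter is constant. Near a noncritical multiplier this does not make the subproblems expensive. With a smoothing parameter of the order of the KKT residual, three Newton steps per subproblem give quadratic convergence, and no constraint qualification is needed. At a minimizer satisfying the second-order sufficient condition, an Armijo line search accepts these steps under the hypotheses of Proposition \ref{prop:armijo}.

With fewer steps the smoothing parameter should be larger, and the best orders are $3/2$ and $7/4$. In particular, no smoothing rule allows one or two pure Newton steps, followed by the first-order update, to match the quadratic convergence of stabilized SQP.

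The results are local and assume exact arithmetic. The lower bounds concern a fixed number of pure steps and nonincreasing smoothing parameters. We have not treated rules that may increase $t_k$, nor the variant in \cite{rft} that minimizes jointly in $x$ and $t$.

\appendix
\section{Description of Problems A--C}

\subsection*{Problem A}
\begin{tabular}{ll}
\textbf{Objective function:} & $f(y,z)=\frac12(y^2+z^2)$.\\[1mm]
\textbf{Constraint:} & $h(y,z)=y+\frac12(y^2+z^2)=0$.\\[1mm]
\textbf{Solution:} & $\bar x=(0,0)$, $\bar\lambda=0$, with $\bar J=(1,0)$ and $\bar H=I$.
\end{tabular}

\subsection*{Problem B}
\begin{tabular}{ll}
\textbf{Objective function:} & $f(y,z)=\frac12z^2+yz+\bigl(y+\frac12z^2\bigr)^2$.\\[1mm]
\textbf{Constraint:} & $h(y,z)=y+\frac12z^2=0$.\\[1mm]
\textbf{Local solution:} & $\bar x=(0,0)$, $\bar\lambda=0$, with $\bar J=(1,0)$ and $\bar H=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$.
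\end{tabular}

\subsection*{Problem C (Problem 502 of \cite{rft})}
\begin{tabular}{ll}
\textbf{Objective function:} & $f(x)=\frac12x^2$.\\[1mm]
\textbf{Constraint:} & $h(x)=x=0$.\\[1mm]
\textbf{Solution:} & $\bar x=0$, $\bar\lambda=0$, with $\bar J=\bar H=1$.
\end{tabular}

\end{document}
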